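# THE CRITICAL STEPSIZE DECAY FOR NORMALIZED GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded trajectories of normalized gradient descent (NGD) with steps $c/(k+1)$ converge on locally Lipschitz objectives definable in a polynomially bounded o-minimal structure. Every schedule $c(k+1)^{-p}$ with $1/2<p<1$ fails on some such objective. We determine the threshold between these outcomes. Suppose that the objective has smoothness of order $\mu\in[1,2]$, ranging from Lipschitz continuity to a Lipschitz gradient, and Łojasiewicz exponent $\theta\in[1-1/\mu,1)$. For $0<p\le1$, in each dimension $n\ge3$, all bounded trajectories of all such objectives converge if and only if
$$p>\frac1{1+\mu(1-\theta)}.$$
The proof shows that discretization errors do not accumulate. On a bounded set, the objective can rise by at most a constant times the largest one-step Taylor error, however long NGD runs. For definable objectives with a Lipschitz Hessian, the whole range $1/2<p\le1$ guarantees convergence of bounded trajectories when $\theta\le2/3$, and the value $2/3$ cannot be increased.

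## 1 INTRODUCTION

Normalized gradient descent takes its direction from the objective and its step length from a schedule:
$$x_{k+1}=x_k-\alpha_k\frac{v_k}{\|v_k\|},\qquad 0\ne v_k\in\partial f(x_k).\tag{1}$$
Here $\partial f$ is the Clarke subdifferential, and the iteration stops if $\partial f(x_k)=\{0\}$. Near the critical set, the prescribed length causes overshooting. The objective values oscillate, so convergence theorems based on sufficient decrease (Absil et al., 2005) do not apply.

For convex objectives with a minimizer, nonsummable square-summable steps give convergence, and Kiwiel (2001) treats the quasiconvex case. Takezawa & Gorbunov (2026) study last-iterate rates for convex Hölder-smooth objectives. Josz (2026) proves attraction to flat minima when a suitable Lyapunov function is available. Without normalization, Lai & Song (2025) and Chzhen & Schechtman (2026) use Lipschitz stratifications to prove convergence of bounded subgradient sequences with steps of order $1/k$.

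The closest work is Anonymous (2026), which considers
$$\alpha_k=c(k+1)^{-p},\qquad c>0,\quad 0<p\le1.\tag{2}$$
Its Theorem 2.3 proves convergence of bounded NGD trajectories for $p=1$. Its Theorem 2.4 allows every $p>1/2$ in the plane. Its Theorem 2.5 constructs, for each $p\in(1/2,1)$, an analytic counterexample in $\mathbb R^3$. These results do not say which properties of an objective decide whether a given $p<1$ is safe, or where the boundary lies.

**Our contributions.** We first prove that NGD is a descent method up to a constant times one discretization error, uniformly in time (Theorem 2.1). We deduce that bounded trajectories converge for nonincreasing steps with $\sum_k\alpha_k^{1+\mu(1-\theta)}<\infty$ (Theorem 2.2). This contains the harmonic theorem above. For each admissible pair $(\mu,\theta)$, we then construct one objective on $\mathbb R^3$ on which every regular schedule violating this condition fails (Theorem 2.3). A Lipschitz Hessian permits slower decay (Theorem 2.5). Table 1 lists the resulting exponents.

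**Table 1:** Bounded trajectories of tame objectives with Łojasiewicz exponent $\theta$ and steps (2). Convergence holds in every dimension. Counterexamples exist in every dimension $n\ge3$.

| Local regularity | Range of $\theta$ | Convergence | Counterexample |
|---|---|---|---|
| Lipschitz | $[0,1)$ | $p>1/(2-\theta)$ | $p\le1/(2-\theta)$ |
| Lipschitz gradient | $[1/2,1)$ | $p>1/(3-2\theta)$ | $p\le1/(3-2\theta)$ |
| Lipschitz Hessian | $[2/3,1)$ | $p>\theta/(2-\theta)$ | $p\le1/(4-3\theta)$ |

## 2 SETUP AND MAIN RESULTS

**Notation.** Norms are Euclidean, $d(x,A)$ is the distance to a set, and $\operatorname{Lip}$ denotes a Lipschitz constant. We write $f_k=f(x_k)$ and $\bar\alpha_k=\sup_{j\ge k}\alpha_j$. In proofs, positive constants $C,c$ may change from line to line.

*Definable* always refers to a polynomially bounded o-minimal structure on the real field (van den Dries & Miller, 1996). A function $f:\mathbb R^n\to\mathbb R$ is *tame* if it is locally Lipschitz and its restrictions to balls are definable.

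Write $\mu\in[1,3]$ as $j+\nu$, with $j$ an integer and $\nu\in(0,1]$. The function $f$ has *smoothness $\mu$* if $D^jf$ exists and is locally $\nu$-Hölder. The values $\mu=1,2,3$ give the three rows of Table 1.

The function has *exponent* $\theta\in[0,1)$ at $z$ if, for some $c>0$ and all $x$ near $z$ with $f(x)\ne f(z)$,
$$\|v\|\ge c\,|f(x)-f(z)|^\theta\qquad(v\in\partial f(x)).\tag{3}$$
It then has every larger exponent at $z$ as well.

A positive schedule is *regular* if it is nonincreasing, tends to zero, and satisfies $\alpha_k-\alpha_{k+1}=O(\alpha_k^2)$. Regular schedules are nonsummable, and they include (2).

A *subgradient path* is a sequence with $x_{k+1}=x_k-\gamma_kv_k$, where $v_k\in\partial f(x_k)$ and the numbers $\gamma_k>0$ are arbitrary. For NGD, $\gamma_k=\alpha_k/\|v_k\|$. The *Taylor errors* of a path are
$$\epsilon_k=\big|f_{k+1}-f_k+\gamma_k\|v_k\|^2\big|.\tag{4}$$
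Clearly $f_N\le f_0+\sum_{k<N}\epsilon_k$. Our first theorem replaces the sum by a maximum.

**Theorem 2.1 (Errors do not accumulate).** *Let $f$ be tame and $K$ bounded. There is $C$ such that every subgradient path $x_0,\dots,x_N$ in $K$ satisfies*
$$f_N\le f_0+C\max_{k<N}\epsilon_k.$$
*In particular, if $f$ has smoothness $\mu\in[1,2]$, there is $C'$ such that NGD trajectories in $K$ satisfy $f_l\le f_k+C'\bar\alpha_k^{\,\mu}$ for all $l\ge k$.*

**Theorem 2.2 (Convergence).** *Let $\mu\in[1,2]$, $\theta\in[1-1/\mu,1)$ and $\kappa=\mu(1-\theta)$. Let $f$ be tame with smoothness $\mu$. Let $(x_k)$ be a bounded trajectory of (1), and suppose that $f$ has exponent $\theta$ at its accumulation points. If*
$$\sum_k\alpha_k\bar\alpha_k^{\,\kappa}<\infty,\tag{5}$$
*then $(x_k)$ converges. If also $\sum_k\alpha_k=\infty$, the limit $x^*$ satisfies $0\in\partial f(x^*)$.*

**Theorem 2.3 (Matching counterexample).** *Let $\mu\in[1,3]$, $\theta\in[1-1/\mu,1)$ and $\kappa=\mu(1-\theta)$. There is a tame $F:\mathbb R^3\to\mathbb R$, with smoothness $\mu$ and exponent $\theta$ at every point, that has the following property. For every regular schedule with $\sum_k\alpha_k^{1+\kappa}=\infty$, some bounded NGD trajectory of $F$ has a circle as its set of accumulation points. The function is semialgebraic if $\mu$ and $\theta$ are rational.*

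Adding variables on which $F$ does not depend gives the exact criterion.

**Corollary 2.4.** *Fix $n\ge3$, $\mu\in[1,2]$, $\theta\in[1-1/\mu,1)$ and a regular schedule. Consider the tame functions on $\mathbb R^n$ with smoothness $\mu$ and exponent $\theta$ at every point. All their bounded NGD trajectories converge if and only if*
$$\sum_k\alpha_k^{1+\mu(1-\theta)}<\infty.$$

**Theorem 2.5 (Lipschitz Hessian).** *Let $f$ be tame with smoothness $3$, and let $(x_k)$ be a bounded trajectory of (1) with a regular schedule. Suppose that $f$ has exponent $\theta\in[2/3,1)$ at its accumulation points and that $\sum_k\alpha_k^{2/\theta-1}<\infty$. Then $(x_k)$ converges to a critical point.*

With a Lipschitz Hessian, every regular square-summable schedule therefore works when $\theta\le2/3$. Theorem 2.3 with $\mu=3$ shows that this fails for each $\theta>2/3$.

## 3 DESCENT UP TO ONE DISCRETIZATION ERROR

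All our positive results concern paths in a bounded set. Composing $f$ with the projection onto a larger ball changes neither values nor subdifferentials near that set. **In this section and Appendices A–C, we therefore take $f$ to be definable and globally $G$-Lipschitz.** Smoothness is used only inside the ball.

Two geometric estimates drive the analysis. The first controls motion by the deviation of the objective from any fixed level.

**Proposition 3.1.** *There is $C$ with the following property. For a subgradient path $x_a,\dots,x_b$ and $\tau\in\mathbb R$, put*
$$E=\sum_{k=a}^{b-1}\big(\gamma_k|f_k-\tau|+\|x_{k+1}-x_k\|^2\big).$$
*Then $\|x_b-x_a\|^2\le CE$. Moreover, every Lipschitz field $\zeta:\mathbb R^n\to\mathbb R^n$ satisfies*
$$\Big|\sum_{k=a}^{b-1}\langle\zeta(x_k)-\zeta(x_a),\,x_{k+1}-x_k\rangle\Big|\le C\operatorname{Lip}(\zeta)\,E.$$

The second provides fields that transport the level sets of tilted objectives.

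**Proposition 3.2.** *There are an integer $C$ and a definable family of sets $\Sigma(w,z)\subseteq\mathbb R$, for $\|w\|\le2nG$ and $z\in\mathbb R^n$, each with at most $C$ points, such that the following holds. If $0<t\le d(\tau,\Sigma(w,z))$, there is a field $\zeta$ on $\mathbb R^n$ with $\zeta(z)=0$, $\operatorname{Lip}(\zeta)\le C/t$, and*
$$|\langle\zeta(x),v-w\rangle-1|\le\frac Ct\,\big|f(x)-\langle w,x\rangle-\tau\big|\qquad(x\in\mathbb R^n,\ v\in\partial f(x)).$$

To see how they give Theorem 2.1, suppose that a path climbs far more than its Taylor errors. On part of the climb, Proposition 3.2 gives an ascent field common to all the selected subgradients. By Proposition 3.1, the path moves against this field, so motion in that direction cannot explain the climb. We subtract the corresponding linear function from $f$ and find a second ascent field, orthogonal to the first, on a smaller part of the climb. Repeating produces $n+1$ almost orthogonal nonzero vectors in $\mathbb R^n$, which is impossible. Appendix A proves the propositions, and Appendix B gives this argument in full.

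## 4 POINT CONVERGENCE OF BOUNDED TRAJECTORIES

Theorem 2.1 implies that $f_k$ tends to a limit $\ell$. By Proposition 3.1, it then suffices to prove
$$\sum_k\alpha_k\frac{|f_k-\ell|}{\|v_k\|}<\infty.\tag{6}$$
There are two kinds of steps. While $|f_k-\ell|$ is much larger than $\bar\alpha_k^\mu$, Theorem 2.1 prevents the trajectory from crossing a band of values repeatedly. These steps contribute a geometric series. For the other steps, (3) bounds the summand by $C\alpha_k(\bar\alpha_k^\mu)^{1-\theta}$, which is the term in (5).

With a Lipschitz Hessian, we use the corrected value $f_k-\frac12\alpha_k\|v_k\|$. The trapezoidal rule shows that it increases by at most $O(\alpha_k^3)$ per step. Both proofs are in Appendix C.

## 5 A BOUNDED NONCONVERGENT TRAJECTORY AT THE THRESHOLD

We adapt the mechanism of Anonymous (2026, Appendix D): a short transverse loop inside a cusp, a feedback that keeps the loop at the right scale, and a small angular gain per loop. That construction uses eight steps and high-degree interpolation. Ours uses a triangle and explicit formulas, which give exact control of $\mu$ and $\theta$.

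At distance $s$ from a circle, the objective is supported in three channels of width comparable to $s^{1/\kappa}$. Its size there is $s^{1/(1-\theta)}$, which is the $\mu$th power of that width. NGD visits the channels cyclically while staying at $s\asymp\alpha_k^\kappa$. Each triangle advances the angle by an amount comparable to $\alpha_ks\asymp\alpha_k^{1+\kappa}$. Appendix D gives the construction.

## 6 LEARNING IMPLICATIONS AND DISCUSSION

Squared losses of finite networks with ReLU, sigmoid, tanh or GELU activations are tame. With quadratic regularization and sufficiently small steps, their NGD trajectories are bounded (Anonymous, 2026, Theorem 3.1 and Section 6). On a given bounded set, such a loss never requires harmonic decay.

**Corollary 6.1.** *For every tame $f$ and bounded $K$, there is $p_0<1$ such that all NGD trajectories in $K$ with steps (2) and $p>p_0$ converge to critical points.*

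*Proof.* On $\overline K$, the function has finitely many critical values and satisfies the Kurdyka–Łojasiewicz inequality at each of them (Bolte et al., 2007). Polynomial boundedness gives one exponent $\theta<1$ valid throughout $\overline K$. Apply Theorem 2.2 with $\mu=1$ and take $p_0=1/(2-\theta)$. □

Known exponents make the range explicit. Continuous piecewise affine objectives have $\theta=0$, and tame smooth Morse–Bott objectives have $\theta=1/2$. In both cases every $p>1/2$ is admissible. For a nonsmooth objective with $\theta=1/2$, the guarantee requires $p>2/3$. A polynomial of degree $D\ge2$ in $n\ge2$ variables has exponent $1-1/R$, where $R=D(3D-3)^{n-1}$ (D'Acunto & Kurdyka, 2005). Theorem 2.5 then allows $p>(R-1)/(R+1)$.

Theorem 2.1 also applies to a constant step $\alpha$. For tame $f$ with smoothness $\mu\in[1,2]$, trajectories in $K$ satisfy
$$f(x_N)\le\min_{k\le N}f(x_k)+C'\alpha^\mu,$$
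with $C'$ independent of $N$ and $\alpha$. Best-iterate guarantees thus pass to the last iterate without convexity and without a factor that grows with $N$.

## 7 CONCLUSION AND LIMITATIONS

For tame objectives with smoothness between $1$ and $2$, in dimensions $n\ge3$, the smoothness and the Łojasiewicz exponent determine exactly which regular schedules guarantee convergence of bounded NGD trajectories.

The threshold is a worst case over a class, and an individual objective may allow slower decay. Our counterexamples are not analytic. For a Lipschitz Hessian and $\theta>2/3$, the two bounds in Table 1 do not meet. The constant in Theorem 2.1 depends on $f$ and $K$ and is not explicit. We do not identify which critical point is selected.

## A THE GEOMETRIC ESTIMATES

### A.1 RESULTS USED FROM THE LITERATURE

**(F1) Uniform Lipschitz stratifications** (Halupczok & Yin, 2018, Theorem 1.3.5 and Definition 1.3.3(3)). Let $X\subseteq\mathbb R^N$ range over a definable family of closed sets. There is a definable family of filtrations by closed sets $X^0\subseteq\dots\subseteq X^N=X$, with each $X^d\setminus X^{d-1}$ empty or a $d$-dimensional $C^1$ manifold, that satisfy Mostowski's conditions with one constant $C$.

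We use the following case of those conditions, with $X^0\neq\varnothing$. Let $P_y$ be the orthogonal projection onto the tangent space of the manifold containing $y$, and let $Q_y=I-P_y$. Given $y\in X^d\setminus X^{d-1}$ with $d\ge1$, put $y_0=y$. If $y_l\in X^e\setminus X^{e-1}$ with $e\ge1$, let $y_{l+1}$ be a point of $X^{e-1}$ nearest to $y$. The process ends at some $y_r\in X^0$. For $0\le l<r$ and $y'\in X^d$ with $\|y-y'\|<\|y-y_1\|$,
$$\|Q_yP_{y_1}\cdots P_{y_l}\|\le C\frac{\|y-y_1\|}{\|y-y_{l+1}\|},\qquad\|(Q_y-Q_{y'})P_{y_1}\cdots P_{y_l}\|\le C\frac{\|y-y'\|}{\|y-y_{l+1}\|}.\tag{7}$$

**(F2) Quasiconvex decomposition with parameters** (Kurdyka & Parusiński, 2006). For a definable family of sets, there is $C$ such that each member is a union of at most $C$ pieces with the following property. Any two points $y,y'$ of a piece are joined within it by an arc of length at most $C\|y-y'\|$.

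**(F3) Whitney extension in $C^{1,1}$** (Glaeser, 1958). Let $A\subseteq\mathbb R^N$ be closed. Suppose that $h:A\to\mathbb R^N$ is $L$-Lipschitz and $|\langle h(y),y'-y\rangle|\le L\|y-y'\|^2$ on $A$. Then some $W\in C^1(\mathbb R^N)$ satisfies $W=0$ and $\nabla W=h$ on $A$, with $\operatorname{Lip}(\nabla W)\le C_NL$.

### A.2 TANGENT FIELDS IN DEFINABLE FAMILIES

Let $Z_1,\dots,Z_m\subseteq\mathbb R^M$ be closed. A *normal* to $Z_i$ at $a$ is a vector orthogonal to the velocity at $a$ of every $C^1$ curve in $Z_i$ through $a$. A continuous field $\xi$ on $\mathbb R^M$ is *admissible* if $\xi(a)$ is orthogonal to all these normals, for every $i$ and $a\in Z_i$.

Part (a) below is a quantitative relative of the approximation theorem of Drusvyatskiy & Larsson (2015).

**Lemma A.1.** *Suppose that the sets $Z_i$ depend definably on a parameter. The following statements hold with $C$ independent of the parameter.*

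*(a) For every $1$-Lipschitz field $\eta$, there is a $C^1$ function $W$ such that $\operatorname{Lip}(\nabla W)\le C$, $|W|\le C\|\eta\|^2$ pointwise, and $\eta-\nabla W$ is admissible.*

*(b) There is a nonempty set $S\subseteq\mathbb R^M$ of at most $C$ points, definable in the parameter, with the following property. If $Z_i$ is a line with unit direction $e$ and $a\in Z_i\setminus S$, then some admissible $\xi$ has $\xi(a)=e$ and $\operatorname{Lip}(\xi)\le C/d(a,S)$.*

*Proof.* **Step 1: one set encodes all the $Z_i$.** Let $b_1,\dots,b_{2m}$ be the standard basis of $\mathbb R^{2m}$. Apply (F1) to
$$X=\{(0,b_1+b_2)\}\cup\bigcup_iZ_i\times(\mathbb Rb_{2i-1}\cup\mathbb Rb_{2i})\subseteq\mathbb R^N,\qquad N=M+2m.$$
The isolated point belongs to $X^0$. Call a field $\xi$ *tangent on* $A\subseteq X$ if $Q_y\xi(y)=0$ for all $y\in A$.

Suppose that $\xi$ is continuous and tangent on $X$. Near $(a,tb_{2i})$, with $a\in Z_i$ and $t\ne0$, the set $X$ equals $Z_i\times\mathbb Rb_{2i}$. Hence the first component of $\xi$ at that point is orthogonal to the normals of $Z_i$ at $a$, and the second lies in $\mathbb Rb_{2i}$. Let $t\to0$, and repeat with $b_{2i-1}$. The first component of $\xi(\cdot,0)$ is therefore admissible, and the second vanishes on each $Z_i$.

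**Step 2: projecting a Lipschitz field.** We follow Parusiński (1988, Proposition 1.5), keeping track of uniformity. Let $\xi$ be $1$-Lipschitz and tangent on $X^{d-1}$. We claim that $y\mapsto Q_y\xi(y)$ is $C$-Lipschitz on $X^d$. This is immediate for $d=0$. For $d\ge1$ and $y\in X^d\setminus X^{d-1}$, tangency at $y_1,\dots,y_r$ gives
$$\xi(y)=\sum_{l=0}^{r-1}P_{y_1}\cdots P_{y_l}\big(\xi(y_l)-\xi(y_{l+1})\big).$$
Since $\|y_l-y_{l+1}\|\le2\|y-y_{l+1}\|$, (7) yields
$$\|Q_y\xi(y)\|\le C\,d(y,X^{d-1}),\qquad\|(Q_y-Q_{y'})\xi(y)\|\le C\|y-y'\|.$$
The second bound holds for $y'\in X^d$ with $\|y-y'\|<d(y,X^{d-1})$, and proves the claim for such pairs. For all other pairs, use the first bound at both points.

**Step 3: proof of (b).** Let $u$ be a unit tangent vector at $y\in X^d\setminus X^{d-1}$, with $d\ge1$. Start with the field $u\,d(\cdot,X^{d-1})/d(y,X^{d-1})$. For $j=d,\dots,N$, project the current field onto the tangent spaces along $X^j$ and extend it to $\mathbb R^N$ by Kirszbraun's theorem. By Step 2, the result is tangent on $X$, equals $u$ at $y$, and has Lipschitz constant at most $C/d(y,X^{d-1})$.

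Let $S$ be the projection of $X^0$ to $\mathbb R^M$. Its cardinality is uniformly bounded by o-minimality. For $a$ as in (b), the point $y=(a,0)$ is not in $X^0$. Every tangent vector at $y$ extends as above, so Step 1 shows that the tangent space is $\mathbb R(e,0)$. Thus $d=1$, and the extension of $(e,0)$ gives the required field.

**Step 4: proof of (a).** Extend $\eta$ to $\mathbb R^N$ by $(a,a')\mapsto(\eta(a),0)$, and put $\sigma=\|\eta\|$. Split each $X^d\setminus X^{d-1}$ into pieces by (F2). We treat the pieces one at a time, in order of increasing $d$.

Suppose that the current field $\xi$, initially $\eta$, is $C$-Lipschitz, satisfies $\|\xi\|\le C\sigma$, and is tangent on a closed set $A$ with $X^{d-1}\subseteq A\subseteq X^d$. Initially $A=\varnothing$. Let $D$ be the next piece, and put
$$A'=A\cup\overline D,\qquad O=\{y:d(y,A')\ge\sigma(y)\}.$$
Define $h(y)=Q_y\xi(y)$ on $A'$ and $h=0$ on $O$. The definitions agree on $A'\cap O$, where $\sigma=0$.

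By Step 2, $h$ is $C$-Lipschitz on $A'$. For $y\in A'$ and $y'\in O$, we have $\sigma(y)\le2\|y-y'\|$. Thus $h$ is $C$-Lipschitz on $A'\cup O$. The second hypothesis of (F3) follows whenever one of the two points lies in $A\cup O$, since $h$ vanishes there. For $y,y'\in D$, take an arc $\pi$ from (F2). Its velocity is orthogonal to $h(\pi)$, so
$$|\langle h(y),y'-y\rangle|=\Big|\int\langle h(y)-h(\pi),\pi'\rangle\Big|\le C\|y-y'\|^2.$$
This bound extends to $\overline D$ by continuity.

Let $W_D$ be given by (F3). It vanishes on $O$ together with its gradient. Each $y\notin O$ is within $\sigma(y)$ of $A'$. Hence $\|\nabla W_D\|\le C\sigma$ and $|W_D|\le C\sigma^2$ everywhere. The field $\xi-\nabla W_D$ is tangent on $A'$, which completes the inductive step. The number of pieces is uniformly bounded. By Step 1, $W=\sum_DW_D(\cdot,0)$ has the required properties. □

### A.3 PROOF OF PROPOSITION 3.1

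Apply Lemma A.1(a), with parameter $\tau$, to the graph of $f-\tau$ and the hyperplane $\mathbb R^n\times\{0\}$. At a point of differentiability, $(\nabla f(x),-1)$ is a normal to the graph. Limits and convex combinations show that every admissible $\xi$ satisfies
$$\langle\xi(x,f(x)-\tau),(v,-1)\rangle=0\qquad(v\in\partial f(x)).$$
Also, the last coordinate of $\xi(x,0)$ vanishes. Therefore
$$|\langle\xi(x,0),(v,0)\rangle|\le C\operatorname{Lip}(\xi)\,|f(x)-\tau|.\tag{8}$$

Given a $1$-Lipschitz field $\eta$ on $\mathbb R^n$, apply the lemma to $(x,h)\mapsto(\eta(x),0)$ and restrict $W$ to the hyperplane. Then
$$\operatorname{Lip}(\nabla W)\le C,\qquad|W|\le C\|\eta\|^2,\qquad|\langle\eta(x)-\nabla W(x),v\rangle|\le C|f(x)-\tau|.$$
Summing the Taylor expansion of $W$ along the path gives, for some $C_1\ge1$,
$$\Big|\sum_{k=a}^{b-1}\langle\eta(x_k),x_{k+1}-x_k\rangle\Big|\le C_1\big(\|\eta(x_a)\|^2+\|\eta(x_b)\|^2+E\big).\tag{9}$$
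For $\eta(x)=\delta(x-x_a)$, the sum equals $\frac\delta2\big(\|x_b-x_a\|^2-\sum_k\|x_{k+1}-x_k\|^2\big)$. Taking $\delta=1/(4C_1)$ proves the first assertion. For nonconstant $\zeta$, take $\eta=(\zeta-\zeta(x_a))/\operatorname{Lip}(\zeta)$ in (9) and use the first assertion to obtain the second. □

### A.4 PROOF OF PROPOSITION 3.2

Put $g=f-\langle w,\cdot\rangle$. For $\lambda\in(0,1]$, consider the following sets in coordinates $(x,h,s)\in\mathbb R^{n+2}$:
$$Z_1=\{h=g(x)-\lambda s\},\qquad Z_2=\{h=0\},\qquad Z_3=\{x=z,\ h=0\}.$$
Let $S$ be given by Lemma A.1(b), with parameter $(w,z,\lambda)$. Set
$$\Sigma_\lambda=\{\lambda s:(x,h,s)\in S\},\qquad\Sigma(w,z)=\Big\{\tau:\lim_{\lambda\downarrow0}d(\tau,\Sigma_\lambda)=0\Big\}.$$
The limit exists in $[0,\infty]$ by o-minimality. Hence $\Sigma(w,z)$ is definable, contains every limit point of the sets $\Sigma_\lambda$ as $\lambda\downarrow0$, and obeys the same cardinality bound as $S$.

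If $0<t\le d(\tau,\Sigma(w,z))$, then $d(\tau,\Sigma_\lambda)\ge t/2$ for small $\lambda$. The point $(z,0,\tau/\lambda)$ is then at distance at least $t/(2\lambda)$ from $S$. Choose an admissible field $\xi=(\xi_x,\xi_h,\xi_s)$ equal to $(0,0,1)$ at this point, with $\operatorname{Lip}(\xi)\le C\lambda/t$. Put
$$\zeta_\lambda(x)=\lambda^{-1}\xi_x(x,0,\tau/\lambda).$$
Then $\zeta_\lambda(z)=0$ and $\operatorname{Lip}(\zeta_\lambda)\le C/t$. The argument for (8), with the vector $(v-w,-1,-\lambda)$, gives
$$|\langle\zeta_\lambda(x),v-w\rangle-\xi_s(x,0,\tau/\lambda)|\le C|g(x)-\tau|/t.$$
Finally, $|\xi_s(x,0,\tau/\lambda)-1|\le C\lambda\|x-z\|/t$. By Arzelà–Ascoli, a subsequence of $\zeta_\lambda$ converges locally uniformly as $\lambda\downarrow0$. Its limit is the required field. □

## B ERRORS DO NOT ACCUMULATE

**Lemma B.1.** *There are $\eta_0,C>0$ with the following property. Let $x_a,\dots,x_b$ be a subgradient path whose values lie in an interval of length $\Delta$ and whose Taylor errors are at most $\Delta$. Suppose that $\Delta\operatorname{Lip}(\zeta)\le\eta_0$ and $\langle\zeta(x_k),v_k\rangle\ge1/2$ for $a\le k<b$. Then, for $a\le k\le l\le b$,*
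$$\langle\zeta(x_k),x_l-x_k\rangle\le0,\qquad\|x_l-x_k\|\le C\Delta\|\zeta(x_a)\|,\qquad\sum_{j=a}^{b-1}\gamma_j\le C\Delta\|\zeta(x_a)\|^2.$$

*Proof.* By (4), $\gamma_j\|v_j\|^2\le2\Delta$, so $\|x_{j+1}-x_j\|^2\le2\Delta\gamma_j$. Put $\Gamma_{kl}=\sum_{j=k}^{l-1}\gamma_j$. Proposition 3.1 applies on $[k,l]$ with $\tau=f_a$ and $E\le3\Delta\Gamma_{kl}$. For small $\eta_0$, it gives
$$\|x_l-x_k\|^2\le C\Delta\Gamma_{kl},\qquad\langle\zeta(x_k),x_l-x_k\rangle\le\big(-\tfrac12+C\eta_0\big)\Gamma_{kl}\le-\tfrac14\Gamma_{kl}.$$
For $(k,l)=(a,b)$, the Cauchy–Schwarz inequality yields $\Gamma_{ab}\le C\Delta\|\zeta(x_a)\|^2$. The displacement bound follows because $\Gamma_{kl}\le\Gamma_{ab}$. □

*Proof of Theorem 2.1.* Call a path $x_a,\dots,x_b$ a *climb* of height $\Delta=f_b-f_a>0$ if $f_a\le f_k\le f_b$ throughout. In a path whose value increases, a pair $k\le l$ maximizing $f_l-f_k$ delimits a climb.

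If the first assertion fails, there is therefore a sequence of climbs whose errors are bounded by numbers $\epsilon>0$ with $\epsilon=o(\Delta)$. All asymptotic notation below refers to this sequence and is uniform in the indices of a path. Note that $f_{k+1}\le f_k+\epsilon$ by (4).

Say that such a sequence has *rank $r$* if there are fields $\zeta_1,\dots,\zeta_r$ with
$$\operatorname{Lip}(\zeta_i)=o(1/\Delta),\qquad\langle\zeta_i(x_k),v_k\rangle=1+o(1)\quad(a\le k<b),\tag{10}$$
such that the vectors $e_i=\zeta_i(x_a)$ satisfy $\langle e_i,e_j\rangle=o(\|e_i\|\|e_j\|)$ for $i\ne j$. By (10), eventually $\|e_i\|\ge1/(2G)$, so $r\le n$. A sequence of rank zero exists. We reach a contradiction by constructing one of rank $r+1$ from one of rank $r$.

**Step 1: tilting the objective.** By Lemma B.1, the climb has diameter $O(\Delta\|e_i\|)$ for each $i$. Hence, along the climb,
$$\zeta_i(x_k)=e_i+o(\|e_i\|).\tag{11}$$
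The same lemma now gives $\langle e_i,x_l-x_k\rangle\le o(\Delta\|e_i\|^2)$ for $k\le l$. Define
$$w=\sum_{i=1}^r\frac{e_i}{\|e_i\|^2},\qquad g=f-\langle w,\cdot\rangle.$$
Then $\|w\|\le2nG$, and
$$g(x_l)-g(x_k)\ge f_l-f_k-o(\Delta)\qquad(k\le l).\tag{12}$$

**Step 2: choosing a level.** Let $m$ be a fixed integer larger than the cardinality bound in Proposition 3.2. For $1\le j\le m$, let $k_j$ be the first index with $f_{k_j}\ge f_a+j\Delta/m$. Each of these values overshoots its level by at most $\epsilon$. By (12), the $m$ numbers $g(x_{k_j})$ increase with gaps at least $\Delta/m-o(\Delta)$. One of them, say $\tau=g(x_{b'})$, is therefore at distance at least $\Delta/(3m)$ from $\Sigma(w,x_a)$.

Proposition 3.2 gives a field $\xi$ with
$$\xi(x_a)=0,\qquad\operatorname{Lip}(\xi)=O(1/\Delta),\qquad\langle\xi(x_k),v_k-w\rangle=1+O\big(|g(x_k)-\tau|/\Delta\big).\tag{13}$$
In particular, $\|\xi(x_k)\|=O(\|e_i\|)$ for every $i$.

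**Step 3: passing to a smaller climb.** Let $a'$ be the last index before $b'$ with $f_{a'}\le f_{b'}-\sqrt{\epsilon\Delta}$. It exists because $\sqrt{\epsilon\Delta}=o(\Delta)$. Since $b'$ is a first passage time, $x_{a'},\dots,x_{b'}$ is a climb. Its height $\Delta'$ lies between $\sqrt{\epsilon\Delta}$ and $\sqrt{\epsilon\Delta}+\epsilon$. Thus $\epsilon=o(\Delta')$ and $\Delta'=o(\Delta)$.

By Lemma B.1 and (11), its diameter $R'$ is $O(\Delta'\|e_i\|)$ for every $i$. Hence $\|w\|R'=O(\Delta')$, and $g(x_k)-\tau=O(\Delta')$ along it. With $y=\xi(x_{a'})$, (13) becomes
$$\langle\xi(x_k),v_k\rangle=1+\langle y,w\rangle+o(1)\qquad(a'\le k<b').\tag{14}$$

**Step 4: orthogonalizing.** Write the orthogonal projection of $y$ onto the span of the vectors $\zeta_i(x_{a'})$ as $\sum_ic_i\zeta_i(x_{a'})$. By (11), these vectors have Gram matrix $I+o(1)$ after normalization. Since $\|y\|=O(\|e_i\|)$,
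$$c_i=\frac{\langle y,e_i\rangle}{\|e_i\|^2}+o(1)=O(1),\qquad\sum_ic_i=\langle y,w\rangle+o(1).$$
Put $\zeta_{r+1}=\xi-\sum_ic_i\zeta_i$. Its Lipschitz constant is $O(1/\Delta)=o(1/\Delta')$. By (10) and (14), $\langle\zeta_{r+1}(x_k),v_k\rangle=1+o(1)$ on the smaller climb. At $x_{a'}$, it is orthogonal to the earlier fields, which remain asymptotically orthogonal by (11). The smaller climbs thus have rank $r+1$.

This proves the first assertion. For the second, smoothness $\mu\in[1,2]$ gives $\epsilon_k\le L\alpha_k^\mu$, with $L$ depending only on $f$ and $K$. □

## C CONVERGENCE OF NGD

We may assume that the trajectory never stops. The hypotheses of either theorem imply $\sum_k\alpha_k^2<\infty$. Theorem 2.1 gives $\limsup f_k\le\liminf f_k$, so we may subtract a constant and assume $f_k\to0$.

By compactness, $\|v\|\ge c|f(x)|^\theta$ on a neighborhood of the accumulation set wherever $f(x)\ne0$. This neighborhood contains $[x_k,x_{k+1}]$ for all large $k$. Thus, eventually,
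$$\gamma_k|f_k|\le C\alpha_k|f_k|^{1-\theta}.\tag{15}$$

By Proposition 3.1 with $\tau=0$, the trajectory is Cauchy as soon as $\sum_k\gamma_k|f_k|<\infty$. If its limit were noncritical, separation and upper semicontinuity of $\partial f$ would give a vector $e$ with $\langle e,v_k/\|v_k\|\rangle\ge1$ eventually. This would force $\sum_k\alpha_k<\infty$. It therefore remains only to prove that $\sum_k\gamma_k|f_k|$ is finite.

### C.1 PROOF OF THEOREM 2.2

**Step 1: fields of controlled size.** Let $K$ be a closed ball containing the trajectory. Define
$$U_t=\{z:\Sigma(0,z)\cap[-2t,2t]\subseteq\{0\}\},\qquad r(t)=\sup_{x\in K}d(x,U_t).$$
Each $\Sigma(0,z)$ is finite, so $U_t$ increases to $\mathbb R^n$ as $t\downarrow0$. Every finite net of $K$ is eventually contained in $U_t$, whence $r(t)\to0$. Since $r$ is definable, the growth dichotomy (van den Dries & Miller, 1996, 4.12) gives $\beta>0$ with $r(t)<t^\beta$ for small $t$.

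Let $t=|\tau|>0$ be small and let $x\in K$. Choose $z\in U_t$ within $t^\beta$ of $x$. Then $d(\tau,\Sigma(0,z))\ge t$, so Proposition 3.2 gives a field with
$$\|\zeta(x)\|\le Ct^{\beta-1},\qquad\operatorname{Lip}(\zeta)\le C/t,\qquad|\langle\zeta(x_k),v_k\rangle-1|\le C|f_k-\tau|/t.\tag{16}$$

**Step 2: values large compared with the error.** Put $\bar\epsilon_k=L\bar\alpha_k^\mu$, which bounds all Taylor errors from time $k$ on. Let $C_0\ge1$ be the constant of Theorem 2.1. Fix a small $\eta\in(0,1)$ and put $M=2C_0/\eta$. For $\tau=\pm(1+\eta)^{-j}$ and $t=|\tau|$, consider the band
$$J_\tau=\{k:|f_k-\tau|\le\eta t,\ |f_k|\ge M\bar\epsilon_k\}.$$
Each band is finite. The bands with large $j$ cover all large $k$ with $|f_k|\ge M\bar\epsilon_k$.

Let $a,b$ be the first and last indices of a nonempty band. Then $C_0\bar\epsilon_a\le\eta t$, so Theorem 2.1 gives
$$f_b-\eta t\le f_k\le f_a+\eta t\qquad(a\le k\le b).$$
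Thus $|f_k-\tau|\le2\eta t$ throughout $[a,b]$. For $\eta$ small enough, Lemma B.1 applies with $\Delta=4\eta t$ and the field (16) chosen at $x=x_a$. Using (15) for the last index, we obtain
$$\sum_{k\in J_\tau}\gamma_k|f_k|\le C\big(t^{2\beta}+t^{1-\theta}\big).$$
These bounds are summable over the bands.

**Step 3: the remaining values.** If $|f_k|<M\bar\epsilon_k$, then (15) gives $\gamma_k|f_k|\le C\alpha_k\bar\alpha_k^{\,\kappa}$. This is summable by (5). □

### C.2 PROOF OF THEOREM 2.5

All indices below are large. Put $u_k=v_k/\|v_k\|$ and
$$V_k=f_k-\tfrac12\alpha_k\|v_k\|,\qquad d_k=\|v_k\|\,\|u_{k-1}+u_k\|.$$
The trapezoidal rule on $[x_{k-1},x_k]$ gives
$$V_k-V_{k-1}=-\tfrac14\alpha_{k-1}\|v_k\|\,\|u_{k-1}+u_k\|^2+\tfrac12(\alpha_{k-1}-\alpha_k)\|v_k\|+O(\alpha_k^3).$$
By regularity, the middle term is $O(\alpha_k^2\|v_k\|)$. If $\|u_{k-1}+u_k\|\ge1$, half of the first term absorbs it. Otherwise $\langle v_{k-1},v_k\rangle<0$, so $\|v_k\|\le\|v_k-v_{k-1}\|=O(\alpha_k)$. In both cases,
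$$V_k+\tfrac18\gamma_kd_k^2\le V_{k-1}+C\alpha_k^3.\tag{17}$$

Fix a large $M$ and put $t_k=M\alpha_k^{2/\theta}\ge M\alpha_k^3$. Let
$$J=\{k:|f_k|>t_k,\ |f_k|>M\alpha_k\|v_k\|\}.$$
Outside $J$, (15) and the definition of $\gamma_k$ give $\gamma_k|f_k|\le C\alpha_k^{2/\theta-1}+M\alpha_k^2$, which is summable.

For $k\in J$, put $\lambda=\|v_k\|/(\|v_k\|+\|v_{k-1}\|)$ and $y=x_k+\lambda(x_{k-1}-x_k)$. Linear interpolation of the gradient on $[x_{k-1},x_k]$ has error $O(\alpha_k^2)$. Consequently,
$$\|\nabla f(y)\|\le d_k+C\alpha_k^2,\qquad|f(y)-f_k|\le C\alpha_k\|v_k\|+C\alpha_k^3\le\tfrac12|f_k|,$$
where the last inequality holds for large $M$. Apply the Łojasiewicz inequality at $y$ and use $|f_k|^\theta>M^\theta\alpha_k^2$. For large $M$, this gives $d_k\ge c|f_k|^\theta$.

Set $D_k=\gamma_k|f_k|^{2\theta}$ on $J$ and $D_k=0$ elsewhere. Then (17) gives $V_k+cD_k\le V_{k-1}+C\alpha_k^3$. On $J$, we have $|V_k|+D_k+t_k\le C|f_k|$, because $D_k\le C\alpha_k\|v_k\|$. Apply the increasing function
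$$\Psi_k(s)=\int_0^s(|\sigma|+t_k)^{1-2\theta}\,d\sigma.$$
Since $1-2\theta<0$, we obtain
$$\Psi_k(V_k)+c\,\gamma_k|f_k|\,\mathbf 1_{k\in J}\le\Psi_k(V_{k-1})+C\alpha_k^3t_k^{1-2\theta}.$$
The last term is a constant times $\alpha_k^{2/\theta-1}$. Moreover,
$$\sup_s|\Psi_k(s)-\Psi_{k-1}(s)|\le\int_{t_k}^{t_{k-1}}\sigma^{1-2\theta}\,d\sigma,$$
which is summable because $\theta<1$. The numbers $\Psi_k(V_k)$ are bounded, so summation gives $\sum_{k\in J}\gamma_k|f_k|<\infty$. □

## D COUNTEREXAMPLES IN DIMENSION THREE

We prove Theorem 2.3. Put $m=1/\kappa\ge1$ and $b=\mu m=1/(1-\theta)$. Use cylindrical coordinates
$$x=\big((1+s)\cos\varphi,\ (1+s)\sin\varphi,\ z\big).$$

### D.1 A THREE-STEP PERIODIC CONSTRUCTION

Read channel indices modulo three, and define
$$\beta=\arctan\big(1+\tfrac14\cos\varphi\big)\in(\pi/6,\pi/3),\qquad\beta_j=\beta+2\pi j/3.$$
All $\sin\beta_j$ and $\cos\beta_j$ are nonzero, and each family sums to zero. The signs $\sigma_j=\operatorname{sgn}\cos\beta_j$ are constant, with $\sigma_0=1$.

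The three cosines are the roots of $4X^3-3X=\cos3\beta$, so $\sum_j\sec\beta_j=-3/\cos3\beta$. Since $\sin\beta_{j-1}=-\frac12\sin\beta_j-\frac{\sqrt3}2\cos\beta_j$,
$$\sum_j\tan\beta_j\sin\beta_{j-1}=\frac3{2\cos3\beta}\le-\frac32.\tag{18}$$

There are positive trigonometric polynomials $H_j(\varphi)$ such that
$$\sum_j\cos\beta_j\,\frac{H_j'}{H_j}<0\qquad\text{for all }\varphi.\tag{19}$$
Indeed, the functions
$$\psi_j=(8\cos\varphi+\cos2\varphi)\cos(2\pi j/3)+8\cos\varphi\,\sin(2\pi j/3)$$
have mean zero and satisfy $\sum_j\psi_j\cos\beta_j=-\frac32\cos\beta$. It suffices to approximate the periodic functions $\exp\int_0^\varphi\psi_j$ in $C^1$.

Put $q_0=0$ and $q_{j+1}=q_j-\sin\beta_j$. This recursion closes after three steps and gives three distinct values for every $\varphi$. Choose $\rho>0$ so that the intervals $[q_j-2\rho,q_j+2\rho]$ are always disjoint and $|\sin\beta_j|+2\rho<1$. For $q$ in the $j$th interval, set
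$$Y_j=q-q_{j+1},\qquad B_j=\sigma_j\sqrt{1-Y_j^2}.$$
At $q=q_j$, these equal $\sin\beta_j$ and $\cos\beta_j$, respectively.

### D.2 CONSTRUCTION OF THE OBJECTIVE

Let $\delta>0$ be small, to be fixed in Section D.3. For $s>0$, put $\omega=\delta^2s^m$ and $q=z/\omega$. Let
$$\chi(t)=\big(1-(|t|/\rho-1)_+^4\big)_+.$$
This function equals one on $[-\rho,\rho]$. It is $C^3$ on its support $[-2\rho,2\rho]$ and has simple zeros at the endpoints.

In the $j$th *channel*, where $s>0$ and $|q-q_j|<2\rho$, define
$$g=\sigma_j\,\chi(q-q_j)\,H_j(\varphi)\,\big(s+\omega(1-B_j)\big).$$
Set $g=0$ elsewhere, and let $F=\operatorname{sgn}(g)|g|^b$. This function is definable in the real field with real power functions, which is polynomially bounded and o-minimal (van den Dries & Miller, 1996). It is semialgebraic when $m$ and $b$ are rational.

**Smoothness.** Write $\mu=i_0+\nu$, with $i_0$ an integer and $\nu\in(0,1]$. Since $b\ge\mu$, the function $\chi^b$ has smoothness $\mu$. So does $F$ away from $s=0$.

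At a point $x$ with small $s>0$, the rescaled function $y\mapsto s^{-b}F(x+s^my/2)$ is bounded in $C^{i_0,\nu}$ on the unit ball, uniformly in $x$. Since $b=\mu m$, this gives
$$\|D^iF(x)\|\le Cs^{m(\mu-i)}\qquad(0\le i\le i_0).$$
It also gives a uniform $\nu$-Hölder bound for $D^{i_0}F$ on the ball of radius $s^m/2$ about $x$. For two points at distance at least $s^m/2$, where $s$ is the larger of their coordinates, the displayed estimate gives the same Hölder bound. Thus $F$ has smoothness $\mu$ across $s=0$ as well.

**Łojasiewicz exponent.** In each channel, $g$ is $C^1$ and $\|\nabla F\|=b|F|^\theta\|\nabla g\|$. On bounded subsets of a channel, $z/s$ is bounded, and
$$\Big|\partial_sg+\frac{mz}s\,\partial_zg\Big|\ge c\chi,\qquad|\partial_zg|\ge c|\chi'|-C\chi.$$
The first expression is the derivative in $s$ at fixed $q$. Since $|\chi'|$ is bounded below where $\chi>0$ is small, these estimates give $\|\nabla g\|\ge c$. Hence (3) holds at every zero of $F$. At all other points, $\nabla F$ is continuous and nonzero, so (3) holds there too.

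### D.3 ESTIMATES FOR THE PRESCRIBED STEPSIZES

In this section, the constants in $O(\cdot)$ do not depend on $\delta$ or on the schedule. Suppose that $|q-q_j|<\rho$ and $0<s\le\delta^2$. The function $S=s+\omega(1-B_j)$ satisfies
$$S=s(1+O(\delta^2)),\quad\partial_sS=1+O(\delta^2),\quad\partial_zS=Y_j/B_j,\quad\partial_\varphi S=O(\delta^2s).$$
The radial, vertical and angular components of $\nabla F/\|\nabla F\|$ are therefore
$$B_j+O(\delta^2),\qquad Y_j+O(\delta^2),\qquad s\big(B_jH_j'/H_j+O(\delta^2)\big).\tag{20}$$

At time $k$, use channel $j=k\bmod3$, and put
$$a_k=\log\frac{\alpha_k}{\omega(x_k)},\qquad e_k=q(x_k)-q_j(\varphi_k),\qquad h_k=\frac{\alpha_k}{s_k}.$$
Assume that $|a_k|\le2\delta$ and $|e_k|\le3\delta<\rho$. Then $s_k\asymp(\alpha_k/\delta^2)^\kappa$. For all $k$ beyond a threshold depending on $\delta$ and the schedule,
$$s_k\le\delta^2,\qquad h_k=O(\delta^2),\qquad|\log(\alpha_{k+1}/\alpha_k)|\le\delta^2h_k.$$
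The last bound uses regularity and $\alpha_k/h_k=s_k\to0$.

Substituting (20) into the NGD update gives $s_{k+1}/s_k=1-h_k(B_j+O(\delta^2))$. We also have $Y_j=\sin\beta_j+e_k$ and $B_j=\cos\beta_j-e_k\tan\beta_j+O(\delta^2)$. Hence
$$\begin{aligned}
e_{k+1}&=-a_k\sin\beta_j+O(\delta^2),\\
a_{k+1}-a_k&=mh_k\big(\cos\beta_j-e_k\tan\beta_j+O(\delta^2)\big),\\
\varphi_{k+1}-\varphi_k&=-\alpha_ks_k\big(\cos\beta_j\,H_j'/H_j+O(\delta)\big).
\end{aligned}\tag{21}$$
In particular, $a$ and $\varphi$ change by $O(\delta^2)$, and $h$ changes by a factor $1+O(\delta^2)$. At the new time $l=k+1$, the first identity therefore gives
$$|e_l+a_l\sin\beta_{l-1}(\varphi_l)|\le C_1\delta^2\tag{22}$$
for a fixed constant $C_1$.

Start at a sufficiently large multiple $k_0$ of three, with $a_{k_0}=e_{k_0}=\varphi_{k_0}=0$. We claim that $|a_k|\le\delta$ and (22) hold at every multiple $k\ge k_0$ of three.

Suppose that they hold at $k$. For small $\delta$, (21) keeps the next three iterates within $|a|\le2\delta$ and $|e|\le3\delta$, so (22) holds at each of them. Summing the second identity in (21) and using (18) gives
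$$a_{k+3}=\Big(1+\frac{3mh_k}{2\cos3\beta}\Big)a_k+O(h_k\delta^2).$$
The factor in parentheses lies in $[0,1-\frac32mh_k]$. Thus $|a_{k+3}|\le\delta$ for small $\delta$, which proves the claim.

Fix $\delta$ small enough for these requirements, and so that the sum in (19) dominates the angular errors in (21). This choice does not depend on the schedule. Then, with constants that may now depend on $\delta$,
$$c\,\alpha_k^{1+\kappa}\le\varphi_{k+3}-\varphi_k\le C\alpha_k^{1+\kappa}\qquad(k\ge k_0,\ k\equiv0\bmod3).$$
If $\sum_k\alpha_k^{1+\kappa}=\infty$, the angle tends to infinity with vanishing increments. Since $s_k,z_k\to0$, the accumulation set is exactly the circle $s=z=0$.

### D.4 ADDING THE INITIAL ITERATES

The point $x_{k_0}$ lies in channel zero, so $F(x_{k_0})>0$. For $k=k_0-1,\dots,0$, let $x_k$ maximize $F$ on the closed ball of radius $\alpha_k$ about $x_{k+1}$.

Then $F(x_k)>0$, so $F$ is $C^1$ near $x_k$ with nonzero gradient. The maximizer therefore lies on the boundary of the ball, and its gradient is a positive multiple of $x_k-x_{k+1}$. This is exactly (1). We have obtained a bounded NGD trajectory indexed from zero, which proves Theorem 2.3. □
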